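# A Short Proof of the Optimal Investment Theorem for Utilities on the Whole Real Line

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Schachermayer's theorem on optimal investment in incomplete markets when wealth may become negative [S01, Theorem 2.2]. All its assertions are obtained under the original hypotheses. The price process is a locally bounded semimartingale with an equivalent local martingale measure. The utility function $U:\mathbb R\to\mathbb R$ is smooth and strictly concave, satisfies the Inada conditions and has reasonable asymptotic elasticity. The maximal expected utility is below $U(\infty)$ for some endowment.

After a standard application of the Hahn–Banach theorem has produced the dual optimizer, a pointwise inequality shows that every maximizing sequence of the primal problem converges. This gives existence, uniqueness and the budget identity together. The proof needs neither the theory of utilities on the half-line, nor the superhedging theorem, nor Orlicz spaces, nor compactness theorems of Komlós type.

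**Key words:** utility maximization, incomplete markets, duality, Fenchel inequality.

## 1 Introduction

The subject of this note is Theorem 2.2 of W. Schachermayer [S01], which carries the duality theory of [KS99] over to utility functions that are finite on all of $\mathbb R$. We begin with its setting.

By a *utility function* we mean an increasing, strictly concave, continuously differentiable $U:\mathbb R\to\mathbb R$ with
$$U'(-\infty)=\infty,\qquad U'(\infty)=0. \tag{1}$$
Discounted prices are given by a locally bounded $\mathbb R^d$-valued semimartingale $S$ on a space $(\Omega,\mathcal F_T,(\mathcal F_t)_{0\le t\le T},P)$ satisfying the usual conditions.

**Definition 1.1** $\mathcal M^a(S)$ is the set of probabilities $Q\ll P$ under which $S$ is a local martingale. $\mathcal M^e(S)$ consists of those which are equivalent to $P$.

As in [S01], we suppose that
$$\mathcal M^e(S)\neq\emptyset. \tag{2}$$

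**Definition 1.2** A predictable $S$-integrable process $H$ is *admissible* if $H\cdot S$ is bounded below by a constant. For $x\in\mathbb R$, let $\mathcal C^b_U(x)$ be the set of real random variables $G$ such that $U(G)\in L^1(P)$ and $G\le x+(H\cdot S)_T$ for some admissible $H$. Let $\mathcal C_U(x)$ be the set of $\mathbb R\cup\{\infty\}$-valued random variables $F$ such that $U(F)$ is an $L^1(P)$-limit of variables $U(G_n)$ with $G_n\in\mathcal C^b_U(x)$.

The primal problem is
$$u(x)=\sup_{F\in\mathcal C_U(x)}E[U(F)]=\sup_{G\in\mathcal C^b_U(x)}E[U(G)], \tag{3}$$
and we assume that
$$u(x_0)<U(\infty)\quad\text{for some }x_0\in\mathbb R. \tag{4}$$

**Definition 1.3** $U$ has *reasonable asymptotic elasticity* if
$$\limsup_{x\to\infty}\frac{xU'(x)}{U(x)}<1\qquad\text{and}\qquad\liminf_{x\to-\infty}\frac{xU'(x)}{U(x)}>1 .$$

For $y\ge0$ put $V(y)=\sup_x\,[U(x)-xy]$, and let $I=(U')^{-1}$, with the conventions $I(0)=\infty$ and $0\cdot\infty=0$. The function $V$ is strictly convex where it is finite, and
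$$V\ge U(0),\qquad V(0)=U(\infty),\qquad V'=-I,\qquad V(y)=U(I(y))-yI(y).$$
The dual problem is
$$v(y)=\inf_{Q\in\mathcal M^a(S)}E\Big[V\Big(y\frac{dQ}{dP}\Big)\Big],\qquad y>0. \tag{5}$$

In [S01] the two problems are solved by approximating $U$ with utilities on half-lines, applying [KS99] to each of these, and passing to the limit in ten steps. The last step uses Komlós' theorem and the compactness principle of [DS99]. The same approximation method is used in [BTZ04] for nonsmooth utilities.

The dual problem can be solved more directly by convex duality on $L^\infty$. This is due to F. Bellini and M. Frittelli [BF02]. Our step 1 is a stripped-down form of the version of M. Owen and G. Žitković [OZ09, Lemma 2.2 and Proposition 2.5], and we claim no novelty for it.

The harder part is the primal problem. In [OZ09] the optimal strategy is obtained from superhedging results of Delbaen and Schachermayer. M. Rásonyi [R18] proves existence theorems without the dual problem, by a Komlós-type theorem in Orlicz spaces. For a domain of the type $\mathcal C_U(x)$, however, he needs a growth condition that excludes exponential utility.

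The work closest to ours is that of S. Biagini and A. Černý [BC11, Theorem 4.10]. Working in Orlicz spaces, and under weaker hypotheses than those above, they use a compactness argument to exhibit the optimizer as a limit of simple strategies. We follow their plan of starting from bounded wealth processes; for exponential utility compare [KSt02]. The use of Yor's closure theorem to identify the optimal wealth as a stochastic integral is also known; see [GR01] and [BC11].

Our contribution is to replace the compactness argument by an estimate. If $\hat Q$ solves (5) for $y=u'(x)$ and $\hat F=I(y\,d\hat Q/dP)$, then under reasonable asymptotic elasticity
$$y\,E_{\hat Q}|G-\hat F|\le\frac{u(x)-E[U(G)]}{\varepsilon}+r(\varepsilon),\qquad G\in\mathcal C_U^b(x),\quad 0<\varepsilon<1,$$
where $r(\varepsilon)$ does not depend on $G$ and tends to $0$ with $\varepsilon$. Thus every maximizing sequence converges as it stands. One does not have to bound it, pass to convex combinations, or verify uniform integrability. The formula for $v'$ also follows, without differentiation under the expectation.

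Section 2 contains the theorem and its proof. In section 3 we make the estimate explicit for exponential utility. Section 4 proves the elementary fact about asymptotic elasticity that we need.

## 2 The Main Result

Beyond the basic properties of the stochastic integral, we use two classical facts about martingales. Neither involves utility functions.

**(A)** (Ansel and Stricker [AS94]) *If $Q\in\mathcal M^a(S)$ and $H$ is admissible, then $H\cdot S$ is a $Q$-supermartingale.*

**(B)** (Yor [Y78]; see [J79] for $d>1$) *Let $Q\in\mathcal M^e(S)$. The terminal values of those integrals $H\cdot S$ which are uniformly integrable $Q$-martingales form a closed subspace of $L^1(Q)$.*

Fact (B) enters only in the last step, and its short derivation is recalled in remark 2.3.

The proof rests on the following lemma. For $x\in\mathbb R$, $y\ge 0$ and $0<\varepsilon<1$, put
$$\Delta(x,y)=V(y)+xy-U(x)\ge0,\qquad \rho_\varepsilon(y)=yI((1-\varepsilon)y)-yI((1+\varepsilon)y).$$
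Note that $\rho_\varepsilon(0)=0$, and that $\rho_\varepsilon(y)$ decreases to $0$ as $\varepsilon\downarrow0$.

**Lemma 2.1** *If $V(y)<\infty$, then*
$$y\,|x-I(y)|\le \Delta(x,y)/\varepsilon+\rho_\varepsilon(y), \tag{6}$$
$$|U(x)-U(I(y))|\le\Delta(x,y)+y\,|x-I(y)|. \tag{7}$$

**Proof** Inequality (7) follows from $U(I(y))-U(x)=\Delta(x,y)+y(I(y)-x)$. In (6) we may suppose $y>0$. For every $a\in\mathbb R$ we have $V(y)\ge U(a)-ay$ and $U(x)\le U(a)+U'(a)(x-a)$, so that
$$\Delta(x,y)\ge(y-U'(a))(x-a). \tag{8}$$
The choices $a_+=I((1-\varepsilon)y)$ and $a_-=I((1+\varepsilon)y)$ give
$$y(x-a_+)\le\Delta(x,y)/\varepsilon,\qquad y(a_--x)\le\Delta(x,y)/\varepsilon .$$
Since $a_-\le I(y)\le a_+$ and $y(a_+-a_-)=\rho_\varepsilon(y)$, this yields (6). ∎

**Theorem 2.2** (Schachermayer [S01]) *Let $S$ be locally bounded, let (1), (2) and (4) hold, and let $U$ have reasonable asymptotic elasticity.*

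*(i) The function $u$ is finite, strictly concave and continuously differentiable on $\mathbb R$. The function $v$ is finite, strictly convex and continuously differentiable on $]0,\infty[$. They satisfy*
$$v(y)=\sup_{x\in\mathbb R}\,[u(x)-xy],\qquad u(x)=\inf_{y>0}\,[v(y)+xy], \tag{9}$$
$$u'(-\infty)=\infty,\quad u'(\infty)=0,\quad v'(0)=-\infty,\quad v'(\infty)=\infty, \tag{10}$$
*and $u$ has reasonable asymptotic elasticity.*

*(ii) For each $y>0$, problem (5) has exactly one minimizer $\hat Q(y)\in\mathcal M^a(S)$. It depends continuously on $y$ in total variation.*

*(iii) For each $x\in\mathbb R$, problem (3) has exactly one maximizer in $\mathcal C_U(x)$, namely*
$$\hat F(x)=I\Big(y\frac{d\hat Q(y)}{dP}\Big),\qquad y=u'(x).$$

*(iv) Suppose that $\hat Q(y)\in\mathcal M^e(S)$ and $x=-v'(y)$. Then $\hat F(x)=x+(H\cdot S)_T$ for a predictable $S$-integrable $H$ such that $H\cdot S$ is a uniformly integrable $\hat Q(y)$-martingale.*

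*(v) With the convention $0\cdot\infty=0$,*
$$v'(y)=E\Big[\frac{d\hat Q(y)}{dP}\,V'\Big(y\frac{d\hat Q(y)}{dP}\Big)\Big],\qquad xu'(x)=E\big[\hat F(x)\,U'(\hat F(x))\big].$$

**Proof** By proposition 4.1 we may add a constant to $U$ so that $U(0)>0$, and we then have $y|V'(y)|\le CV(y)$ for some constant $C$. The same proposition shows that, for a random variable $Y\ge0$,
$$E[V(Y)]<\infty\quad\Longrightarrow\quad V(\lambda Y),\ YI(\lambda Y)\in L^1(P)\ \text{ for all }\lambda>0. \tag{11}$$

Let $Y=y\,dQ/dP$ with $y>0$, $Q\in\mathcal M^a(S)$ and $E[V(Y)]<\infty$, and let $G\in\mathcal C^b_U(x)$. By (A) and the bound $YG\ge U(G)-V(Y)$, the variable $YG$ is integrable and $E[YG]\le xy$. Hence
$$0\le E[\Delta(G,Y)]\le E[V(Y)]+xy-E[U(G)]. \tag{12}$$
In particular, $u(x)\le v(y)+xy$ for all $x\in\mathbb R$ and $y>0$.

Let $K\subseteq L^\infty(P)$ be the vector space of terminal values of uniformly bounded integrals $H\cdot S$. By (A), applied to $\pm H$, these integrals are martingales under each $Q\in\mathcal M^a(S)$. Conversely, a probability $Q\ll P$ that annihilates $K$ belongs to $\mathcal M^a(S)$. Indeed, $K$ contains $1_A(S^i_{t\wedge\tau}-S^i_{s\wedge\tau})$ whenever $s\le t$, $A\in\mathcal F_s$ and the stopped process $S^\tau$ is bounded. Define
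$$w(x)=\sup_{f\in K}E[U(x+f)].$$
This function is concave and $U\le w\le u\le U(\infty)$. Being finite at $x_0$, it is finite everywhere.

**Step 1:** *Let $y>0$ and $c\in\mathbb R$ satisfy $w(x)\le c+xy$ for all $x$. Then $E[V(y\,dQ/dP)]\le c$ for some $Q\in\mathcal M^a(S)$.*

By (2) we have $1\notin K$, so $\ell(x+f)=xy$ defines a linear functional on $\mathbb R\oplus K$. On this subspace $\ell$ dominates $g\mapsto E[U(g)]-c$, which is a finite concave function on $L^\infty$. By the Hahn–Banach theorem, $\ell$ has a linear extension such that
$$E[U(g)]\le c+\ell(g),\qquad g\in L^\infty. \tag{13}$$

For $g\ge0$ we get $U(0)\le c+m\,\ell(g)$ for all $m>0$. So $\ell$ is positive, and hence norm continuous. Taking $g=-m1_A$ in (13) gives
$$\ell(1_A)\le\frac{c-U(0)}m+P[A]\,\frac{U(0)-U(-m)}m .$$
As $m$ is arbitrary, $\ell(1_A)\to0$ when $P[A]\to0$. Therefore $Q[A]=\ell(1_A)/y$ is a countably additive probability $Q\ll P$, and $\ell(g)=E[Yg]$ with $Y=y\,dQ/dP$. Since $\ell$ vanishes on $K$, we have $Q\in\mathcal M^a(S)$.

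The truncation $g_m$ of $I(Y)$ at $\pm m$ maximizes $z\mapsto U(z)-Yz$ over $[-m,m]$. Thus $U(0)\le U(g_m)-Yg_m\uparrow V(Y)$, and (13) gives $E[V(Y)]\le c$ by monotone convergence.

**Step 2:** *We have $u=w$, the function $v$ is finite, the infimum in (5) is attained, and (9) holds.*

Step 1 and the inequalities $w(x)\le u(x)\le v(y)+xy$ show that
$$v(y)=\sup_x\,[w(x)-xy]=\sup_x\,[u(x)-xy],\qquad y>0,$$
and that (5) is attained whenever $v(y)<\infty$.

Suppose that $u(x)<U(\infty)$. Then $w(x)<w(\infty)$, so every supergradient $y$ of $w$ at $x$ is strictly positive. For such $y$,
$$w(x)=v(y)+xy\ge u(x). \tag{14}$$
Applied to $x_0$, this shows that $v$ is finite at one point. By (11) there is then a density $Z=dQ/dP$, with $Q\in\mathcal M^a(S)$, such that $V(yZ)$ and $ZI(yZ)$ are integrable for all $y>0$. So $v$ is finite everywhere.

Moreover, $E[ZI(yZ)]\uparrow\infty$ as $y\downarrow0$, by monotone convergence. For any $x$ and sufficiently small $y$, it follows that
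$$u(x)\le E[V(yZ)]+xy=E[U(I(yZ))]-y\big(E[ZI(yZ)]-x\big)<U(\infty).$$
Hence (14) applies to every $x$. This gives $u=w$ and the second half of (9).

We say that $x\in\mathbb R$ and $y>0$ are *paired* if $u(x)=v(y)+xy$. By (9), this means that $y$ is a supergradient of $u$ at $x$, or equivalently that $-x$ is a subgradient of $v$ at $y$. Every $x$ has a partner by (14). Every $y>0$ has one because $v$ is finite and convex.

**Step 3:** *The function $v$ is strictly convex, and (ii) holds.*

Put $\delta(a,b)=V(a)+V(b)-2V(\frac{a+b}2)$. This vanishes for $b=a$ and increases strictly as $b$ moves away from $a$, because $\partial_b\delta=V'(b)-V'(\frac{a+b}2)$.

Let $Q$ and $\tilde Q$ be minimizers for $y$ and $\tilde y$, and put $Y=y\,dQ/dP$ and $\tilde Y=\tilde y\,d\tilde Q/dP$. As $\mathcal M^a(S)$ is convex,
$$0\le E[\delta(Y,\tilde Y)]\le v(y)+v(\tilde y)-2v\Big(\frac{y+\tilde y}2\Big).$$
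For $\tilde y=y$ this gives uniqueness. For $\tilde y\ne y$ we have $P[\tilde Y\ne Y]>0$, which gives strict convexity.

As $\tilde y\to y$, the right side tends to $0$. Hence $\delta(Y,\tilde Y)\to0$ in probability, and so $\tilde Y\to Y$ in probability. By Scheffé's lemma, the probability densities $\tilde Y/\tilde y$ converge to $Y/y$ in $L^1(P)$.

**Step 4:** *Let $x$ and $y$ be paired, and put $Y=y\,d\hat Q(y)/dP$ and $F=I(Y)$. If $G_n\in\mathcal C_U^b(x)$ and $E[U(G_n)]\to u(x)$, then*
$$G_n\to F\ \text{ in }L^1(\hat Q(y)),\qquad U(G_n)\to U(F)\ \text{ in }L^1(P). \tag{15}$$
*The variable $F$ is the unique maximizer in $\mathcal C_U(x)$.*

For $G\in\mathcal C^b_U(x)$, inequality (12) reads $E[\Delta(G,Y)]\le u(x)-E[U(G)]$. Taking expectations in (6), we obtain
$$E\big[Y|G-F|\big]\le\frac{u(x)-E[U(G)]}\varepsilon+E[\rho_\varepsilon(Y)]. \tag{16}$$
By (11) the variable $\rho_\varepsilon(Y)$ is integrable, so $E[\rho_\varepsilon(Y)]\downarrow0$ as $\varepsilon\downarrow0$. Put $G=G_n$, let $n\to\infty$, and then let $\varepsilon\downarrow0$. This proves the first half of (15). The second half follows by taking expectations in (7).

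Maximizing sequences exist by (3), so (15) shows that $F\in\mathcal C_U(x)$ and $E[U(F)]=u(x)$. If $\tilde F\in\mathcal C_U(x)$ is any maximizer, choose $G_n\in\mathcal C_U^b(x)$ with $U(G_n)\to U(\tilde F)$ in $L^1(P)$. This sequence is maximizing, so $U(\tilde F)=U(F)$, that is, $\tilde F=F$.

**Step 5:** *Assertions (i), (iii), (iv) and (v) hold.*

Keep the notation of step 4. Since $u=w$, we may take $G_n=x+f_n$ with $f_n\in K$. These variables have expectation $x$ under $\hat Q(y)$, so (15) gives the budget identity
$$x=E_{\hat Q(y)}[I(Y)]. \tag{17}$$

Thus each $y$ has only one partner. Each $x$ also has only one, because $v$ is strictly convex. Consequently $u$ and $v$ are differentiable, and $u':\mathbb R\to\,]0,\infty[$ is a bijection with inverse $-v'$. A monotone bijection between open intervals is continuous and strictly monotone. This gives the continuity of $u'$ and $v'$, the strict concavity of $u$, and (10). Step 4 is now assertion (iii).

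Since $I=-V'$ and $U'(F)=Y$, both formulas in (v) are restatements of (17). The first of them gives
$$y|v'(y)|\le E\big[Y|V'(Y)|\big]\le C\,E[V(Y)]=C\,v(y).$$
Now $u$ is a utility function with conjugate $v$, and $u(0)\ge U(0)>0$. By proposition 4.1 it has reasonable asymptotic elasticity, which completes (i).

Finally, the $f_n$ are terminal values of stochastic integrals which are bounded $\hat Q(y)$-martingales, and $f_n\to F-x$ in $L^1(\hat Q(y))$. If $\hat Q(y)\sim P$, fact (B) gives (iv). ∎

**Remark 2.3** It is observed in step 10 of [S01] that (B) would finish the proof if the approximating wealth processes were $\hat Q(y)$-martingales. Ours are, because they are bounded.

Fact (B) is a localization of a basic property of the vector stochastic integral: the integrals $H\cdot S$ that belong to $\mathcal H^1(Q)$ form a closed subspace of $\mathcal H^1(Q)$ [J79, Chapter IV]. We recall the standard reduction. Let $M^n=H^n\cdot S$ be $Q$-martingales with $E_Q|M^n_T-f|\le4^{-n}$, and put
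$$M_t=E_Q[f\mid\mathcal F_t],\qquad R_t=E_Q\Big[\,|f|+\sum_n2^n|M^n_T-f|\ \Big|\ \mathcal F_t\Big].$$
Then $|M|\le R$ and $|M^n-M|\le2^{-n}R$. For $\sigma_k=\inf\{t:R_t>k\}\wedge T$ we have $\sup_{t\le\sigma_k}R_t\le k+R_{\sigma_k}\in L^1(Q)$. So $(M^n)^{\sigma_k}\to M^{\sigma_k}$ in $\mathcal H^1(Q)$, and each $M^{\sigma_k}$ is an integral of $S$. Almost surely $\sigma_k=T$ for large $k$, so pasting the integrands along the intervals $]\sigma_{k-1},\sigma_k]$ gives $M=H\cdot S$.

**Remark 2.4** Inequality (8) is the one-dimensional case of S. Fitzpatrick's lower bound for the gap in Fenchel's inequality [F88]. G. Carlier obtains a quadratic remainder from it by choosing $a$ to be a proximal point; see [C22] and [BSW22]. His inequality is used in [CPP26] to derive $L^1$ error bounds in optimal transport. The general principle that smoothness of a conjugate function forces optimizing sequences to converge is classical [AR69].

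In lemma 2.1 we choose $a$ so that the marginal utility is *multiplied* by $1\pm\varepsilon$. This is the perturbation that asymptotic elasticity controls, and it makes the error term in (16) integrable.

## 3 An Example

Let $U(x)=-e^{-x}$, in a market satisfying the hypotheses of theorem 2.2. Then $I(y)=-\ln y$ and
$$\rho_\varepsilon(y)=y\ln\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon y,\qquad 0<\varepsilon\le\tfrac12 .$$
Fix $x$, put $y=u'(x)$, and let $0<\eta\le\frac14$. If $G\in\mathcal C^b_U(x)$ satisfies $E[U(G)]\ge u(x)-\eta y$, then (16) with $\varepsilon=\sqrt\eta$ gives
$$E_{\hat Q(y)}\big|G-\hat F(x)\big|\le4\sqrt\eta .$$
The constant does not depend on the market.

## 4 Asymptotic Elasticity and the Conjugate Function

The following facts are known from [KS99, section 6] and [S01, section 4]. We include a proof so that nothing from those papers is presupposed.

**Proposition 4.1** *Let $U$ be a utility function.*

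*(a) Whether $U$ has reasonable asymptotic elasticity is unaffected by adding a constant to $U$.*

*(b) If $U(0)>0$, then $U$ has reasonable asymptotic elasticity if and only if there is a constant $C$ with $y|V'(y)|\le CV(y)$ for all $y>0$. In that case (11) holds.*

**Proof** Write $e(x)=xU'(x)/U(x)$.

(a) At an end of the real line where $|U|\to\infty$, adding a constant multiplies $e$ by a factor tending to $1$. The only other case is $x\to\infty$ with $U(\infty)<\infty$. There $0\le xU'(x)\le2(U(x)-U(x/2))\to0$. So $e(x)\to0$ if $U(\infty)\neq0$, while $e(x)<0$ for $x>0$ if $U(\infty)=0$. The condition at $+\infty$ therefore holds whatever constant is added.

(b) We have $U(x)-xU'(x)=V(U'(x))\ge U(0)>0$. Hence $0<e(x)<1$ for $x>0$, and $e(x)>1$ wherever $U(x)<0$, in particular near $-\infty$. With $y=U'(x)$, the ratio
$$\frac{y|V'(y)|}{V(y)}=\frac{|x|\,U'(x)}{U(x)-xU'(x)}$$
is a continuous function of $x\in\mathbb R$, and it equals $e(x)/|1-e(x)|$ for large $|x|$. It is therefore bounded exactly when $e(x)$ stays away from $1$ as $x\to\pm\infty$. This is the asserted equivalence.

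Integrating $|(\ln V)'(y)|\le C/y$ gives $V(\lambda y)\le\max(\lambda,1/\lambda)^C\,V(y)$. Together with $\lambda y|I(\lambda y)|\le CV(\lambda y)$, this proves (11), both inequalities being trivial at $y=0$. ∎
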